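# Characterizing the Worst-Group Robustness of Selective Augmentation via Exact Error Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective augmentation (LISA) counters spurious correlations by interpolating samples that share a label or a domain, but not both. Its main guarantee says that, in a Gaussian mixture, LISA has smaller worst-group error than empirical risk minimization (ERM) and vanilla mixup. That guarantee requires a weak signal, a restricted geometry, and a dimension $p$ much smaller than the minority sample size $\alpha n$. In this paper, we determine the worst-group errors of these methods in closed form for all $p\le(1-\epsilon)n$, with a remainder of order at most $(\alpha n)^{-1/2}$. In low dimension, we find the exact set of geometries on which LISA wins at every signal strength, and we show that part of the original claim is false. In high dimension, we prove that LISA wins precisely when the invariant signal lies below a single threshold. Its advantage then has order $\alpha n/(\alpha n+p)$ and persists when $p\gg\alpha n$. We also show that interpolation can strictly improve on group upweighting.

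## 1. Introduction

A classifier with good average accuracy can still fail on groups that are rare in its training data. This is common under *subpopulation shift*, where a domain attribute, such as the background of an image, is spuriously correlated with the label. Yao et al. (2022) proposed LISA, which addresses the problem by applying mixup (Zhang et al., 2018) to selected pairs of samples. Their main theorem concerns $n$ samples from a four-group Gaussian model in $\mathbb R^p$, in which each minority group has probability $\alpha$. It states that LISA has smaller worst-group error than ERM and vanilla mixup, up to a term of order $p\log n/n+p/(\alpha n)$.

However, that theorem assumes a small marginal class separation and a negative correlation between the class and domain directions. It is also informative only when $p=o(\alpha n)$. This last requirement is severe: the smallest Waterbirds group has 56 training samples, while a ResNet-50 has 2048 features. Welfert et al. (2024) allow any signal strength, but their comparison assumes orthogonal class and domain directions and infinitely many samples.

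Instead of bounding the distance from each estimator to its population version, we compute the effect of the estimation error. Reusing a small minority sample has two consequences. It partly restores the spurious correlation, and it inflates the variance of the classifier. Both effects have closed forms.

Our **main contributions** are the following. (1) We give the worst-group errors of LISA, ERM, vanilla mixup and upweighting, on both seen and unseen domains, for $p$ up to any fixed fraction of $n$ below one. (2) In low dimension, we replace the earlier conditions by an exact interval for one geometric parameter, and we give a counterexample to the theorem as originally stated. (3) In high dimension, we identify a sharp threshold and prove a strict comparison with an explicit gap. The condition $p=o(\alpha n)$ is relaxed to $p=o(\alpha n^{3/2})$, which is no further restriction when $\alpha\gg n^{-1/2}$. (4) We prove that the benefit of LISA is not always explained by its implicit reweighting.

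## 2. Preliminaries

We use the model of Yao et al. (2022). The training samples $(x_i,y_i,d_i)$, $i\le n$, are i.i.d., with label $y\in\{0,1\}$, domain $d\in\{R,G\}$, and
$$x\mid y,d\sim N(\mu^{(y,d)},\Sigma),\qquad \Sigma\succ0 .$$
The minority groups $(0,R)$ and $(1,G)$ each have probability $\alpha\in(0,1/4)$. The other two groups each have probability $1/2-\alpha$. The class difference $\Delta=\mu^{(1,d)}-\mu^{(0,d)}$ does not depend on $d$, so the domain difference $\Gamma=\mu^{(y,R)}-\mu^{(y,G)}$ does not depend on $y$.

Write $\langle a,b\rangle_\Sigma=a^\top\Sigma^{-1}b$, with norm $\|\cdot\|_\Sigma$, and define
$$\rho=1-4\alpha,\qquad s=\tfrac12\|\Gamma\|_\Sigma,\qquad r=\frac{\langle\Delta,\Gamma\rangle_\Sigma}{\|\Gamma\|_\Sigma^2},\qquad c=\tfrac12\|\Delta-r\Gamma\|_\Sigma .$$
Here $\rho$ is the correlation between label and domain, $s$ is the spurious signal, $r$ is the alignment of the two directions, and $c$ is the invariant signal. We assume $s,c>0$, which excludes only collinear means.

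A method $A$ returns a linear classifier. We write $\widehat E_A^{(wst)}$ for its largest misclassification probability over the four groups, conditional on the training data.

Let $\widetilde\Delta=\Delta+\rho\Gamma$, and let $\xi$ be the cosine of the angle between $\Delta$ and $\widetilde\Delta$ under $\langle\cdot,\cdot\rangle_\Sigma$. Theorem 1 of Yao et al. (2022) assumes bounded means and, for a large constant $C$ and mixing coefficient $\lambda$,
$$\xi<\min\Big\{\frac{\|\widetilde\Delta\|_\Sigma}{\|\Delta\|_\Sigma},\frac{\|\Delta\|_\Sigma}{\|\widetilde\Delta\|_\Sigma}\Big\}-C\alpha,\qquad \|\widetilde\Delta\|_\Sigma^2+\|\widetilde\Delta\|_\Sigma\|\Delta\|_\Sigma\le4\,\mathbb E\lambda^2. \tag{1}$$
Its conclusion is
$$\widehat E^{(wst)}_{\rm LISA}<\min\{\widehat E^{(wst)}_{\rm ERM},\widehat E^{(wst)}_{\rm mix}\}+O_P\Big(\frac{p\log n}{n}+\frac p{\alpha n}\Big). \tag{2}$$
Apart from the term $C\alpha$, the first condition in (1) is equivalent to $-\rho<r<0$.

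We use the following assumption instead. All model parameters may vary with $n$.

**Assumption 1.** We have $\alpha n\to\infty$. For some constant $C_0$, $p\le(1-1/C_0)n$, $c\ge1/C_0$, and $\|\Delta\|_\Sigma,\|\Gamma\|_\Sigma\le C_0$.

## 3. Linear Predictors Trained with Selective Augmentation

As in the original analysis, each method fits $b^\top x+b_0$ by least squares and thresholds it at $1/2$. ERM weights all samples equally, and upweighting (UW) gives each group total weight $1/4$. The interpolation methods minimize
$$\mathbb E_{i,j,\lambda}\Big[\big(\lambda y_i+(1-\lambda)y_j-b_0-b^\top(\lambda x_i+(1-\lambda)x_j)\big)^2\Big], \tag{3}$$
which is the training objective of Yao et al. (2022) with the square loss. The index $i$ is uniform on the training set. The coefficient $\lambda\in[0,1]$ is independent of $(i,j)$ and has a fixed law, symmetric about $1/2$, with $\tau:=4\operatorname{var}(\lambda)>0$.

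**Vanilla mixup.** The partner $j$ is uniform and independent of $i$.

**LISA.** With probability $p_{sel}$, the partner is uniform among samples with the same label and the other domain (intra-label LISA). Otherwise it is uniform among samples with the same domain and the other label (intra-domain LISA).

The hyperparameters enter our formulas only through
$$\kappa=\frac{2(1-p_{sel}+\tau p_{sel})}{1+\tau}\in[\tau,2).$$
The proofs of Yao et al. (2022) replace (3) by an average over $n$ sampled pairs. Appendix A.6 treats sampled pairs, and shows that $n$ of them give the same limiting errors when $p\log n=o(n)$.

## 4. Theoretical Analysis

We address four questions. **Q1**: What are the worst-group errors in general dimension? **Q2**: For which geometries does LISA beat ERM in low dimension? **Q3**: Does the advantage survive in high dimension? **Q4**: Does interpolation add anything to reweighting? All proofs are in Appendix A.

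### 4.1. Worst-Group Errors in General Dimension

Let $\gamma=p/n$ and $\delta=\gamma/(1-\rho^2)$, so that $\delta$ has order $p/(\alpha n)$. Define $q\in[0,\rho)$ and $h$ by
$$\frac q{1-q^2}=\rho\delta,\qquad h=\frac{1-\gamma}{\kappa(1+\rho q)}.$$
Each method has a spurious coefficient $\beta$ and a variance factor $\omega$:
$$\beta_{\rm ERM}=\frac{r+\rho}{1+(1-\rho^2)s^2},\qquad \omega_{\rm ERM}=\frac1{1-\gamma},$$
$$\beta_{\rm LISA}=\frac{rh+(r+\rho)\delta}{s^2+\delta+h},\qquad \omega_{\rm LISA}=\frac1{1-\gamma}\cdot\frac{1+\rho q}{1+q^2}.$$
Vanilla mixup takes the ERM values, and UW takes the LISA values with $\kappa=1$. Finally, set
$$\nu(\beta)=s^2(|\beta|-r\beta),\qquad \sigma(\beta)=s^2\beta^2+\gamma+\delta(r+\rho-\beta)^2,$$
$$M_A=\frac{c^2-\nu(\beta_A)}{\sqrt{\omega_A\,(c^2+\sigma(\beta_A))}}. \tag{4}$$

**Theorem 1 (Exact errors with subpopulation and domain shifts).** *Under Assumption 1, for any $p_{sel}\in[0,1]$ and $A\in\{\rm ERM,mix,UW,LISA\}$,*
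$$\widehat E_A^{(wst)}=\Phi(-M_A)+O_P(\varepsilon_n),\qquad \varepsilon_n=\frac{\sqrt{\alpha n}}{\alpha n+p}+\frac1{\sqrt n}\le\frac2{\sqrt{\alpha n}},$$
*where $\Phi$ is the standard normal distribution function.*

*Consider also an unseen Gaussian domain with covariance $\Sigma$ and class means $\mathbb E[x_i]+\frac12(\Gamma^*\pm\Delta)$, where $\|\Gamma^*\|_\Sigma\le C_0$. Its worst-class error obeys the same formula, with the term $s^2|\beta_A|$ in $\nu(\beta_A)$ replaced by $\frac14|\langle\Delta+(\beta_A-r)\Gamma,\Gamma^*\rangle_\Sigma|$.*

Theorem 1 needs neither condition in (1), and its remainder vanishes regardless of the size of $p/(\alpha n)$. Because it is two-sided, it gives a necessary and sufficient criterion: for fixed parameters, LISA has the smaller limiting error if and only if $M_{\rm LISA}>M_{\rm ERM}$. The next two theorems make this criterion explicit.

### 4.2. When Does LISA Help in Low Dimension?

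For fixed $(\alpha,r,s,c)$ and $p=o(n)$, the limiting errors are given by (4) at $\gamma=0$.

**Theorem 2 (Error comparison in low dimension).** *Let $\gamma=0$ and $\kappa\ge1-\rho^2$. Then $M_{\rm LISA}>M_{\rm ERM}$ for all $s,c>0$ if and only if*
$$-\frac{\rho(2+\rho)}4\le r\le1 .$$
*For every other $r$, there are $s,c>0$ with $M_{\rm LISA}<M_{\rm ERM}$.*

The condition $\kappa\ge1-\rho^2$ holds for every $\alpha$ if $p_{sel}\le1/2$, and for every $p_{sel}$ if $\alpha\le\tau/8$. On the stated interval, LISA is strictly better than ERM and vanilla mixup with probability tending to one, at any signal strength. As $\alpha\to0$ the interval tends to $[-3/4,1]$. By comparison, Welfert et al. (2024) treat $r=0$, and (1) allows $r\in(-1,0)$. The discrepancy at the left endpoint reflects an error in the earlier claim.

**A counterexample to (2).** Let $p=2$, $\Sigma=I$, $\Gamma=(0.5,0)$ and $\Delta=(-0.45,0.5)$. Then $r=-0.9$ and $s=c=1/4$. As $\alpha\to0$, we have $\xi\to0.67\ldots$ and the minimum in (1) tends to $0.74\ldots$. The left side of the second condition tends to $0.59\ldots<1\le4\mathbb E\lambda^2$. So, for any $C$, condition (1) holds for all small $\alpha$.

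At $\gamma=0$ we have $\beta_{\rm ERM}\to0.1$ and $\beta_{\rm LISA}=-0.9/(1+\kappa/16)\in[-0.9,-0.8]$. Hence
$$M_{\rm ERM}\to\frac{0.81}{4\sqrt{1.01}}>0.20,\qquad M_{\rm LISA}\le\frac{0.92}{4\sqrt{1.64}}<0.18 .$$
For small fixed $\alpha$, LISA is therefore worse by a constant, for every $p_{sel}$ and every mixing law. The original proof needs $(1-a/2)\xi<a/2-C\alpha$, where $a=\|\widetilde\Delta\|_\Sigma/\|\Delta\|_\Sigma$. This does not follow from (1) when $a<1$.

### 4.3. Does the Advantage Survive in High Dimension?

Call $r$ *admissible* if one of the following holds:

- $\kappa\ge1-\rho^2$ and $-\rho(2+\rho)/4\le r<1$;
- $\kappa<1-\rho^2$ and $|r|\le\kappa\rho/4$.

In particular, $r=0$ is always admissible. For quantitative statements we also assume
$$\min\{\rho,\ s,\ 1-r,\ 1-\gamma\}\ge1/C_0,\qquad s\le C_0. \tag{5}$$
The constants $C$, and those implicit in $\asymp$ and $\lesssim$, depend only on $C_0$ and $\tau$. They are uniform as $\alpha\to0$.

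**Theorem 3 (Error comparison in high dimension).** *Let $r$ be admissible and $0<\gamma<1$.*

*(i) There is a threshold $c_*=c_*(\rho,r,s,\gamma,\kappa)\in(0,\infty)$ such that $M_{\rm LISA}-M_{\rm ERM}$ has the same sign as $c_*-c$.*

*(ii) Under (5), $\ c_*^2-\nu(\beta_{\rm ERM})\asymp1+\alpha n/p$.*

*(iii) Suppose that (5) and Assumption 1 hold and that $p=o(\alpha n^{3/2})$. If $c^2\le c_*^2-1/C_0$, then with probability tending to one,*
$$\widehat E^{(wst)}_{\rm LISA}\le\min\{\widehat E^{(wst)}_{\rm ERM},\widehat E^{(wst)}_{\rm mix}\}-\frac1C\cdot\frac{\alpha n}{\alpha n+p}.$$
*If $c^2\ge c_*^2+1/C_0$, then with probability tending to one LISA is worse than both methods by at least this amount. In both cases the gap has exactly this order.*

The threshold is determined by the unique positive root of an explicit cubic, given in (10). When $p=o(\alpha n)$ it diverges, and part (iii) replaces the remainder in (2) by a negative constant.

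Theorem 3 also shows when the restriction $p=o(\alpha n)$ can be dropped. The inequality $c^2\le\nu(\beta_{\rm ERM})$ says that ERM is no better than chance on its worst group. In that case, and for $c^2$ up to a constant beyond it, LISA has the larger margin for *every* $\gamma\le1-1/C_0$. For a strong invariant signal, the ordering instead reverses at $p\asymp\alpha n/c^2$. There the variance inflation $\omega_{\rm LISA}>\omega_{\rm ERM}$ outweighs the reduced reliance on the domain.

A restriction such as $p<n$ is unavoidable. For $p\ge n-1$, all four objectives almost surely have the same minimizers, namely the affine functions that interpolate the data.

### 4.4. Are the Gains of LISA Only from Reweighting?

When $p_{sel}=1/2$, we have $\kappa=1$ for every mixing law. By Theorem 1, LISA and UW then have the same limiting error for every geometry and every $\gamma<1$. Other choices of $p_{sel}$ can do better.

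**Theorem 4 (Error comparison with upweighting).** *Let $r=0$, $0<\gamma<1$, $\tau<1$ and $s^2\ge\rho c^2$. Then $M_{\rm LISA}$ is strictly increasing in $p_{sel}$. In particular, $M_{\rm LISA}>M_{\rm UW}$ if and only if $p_{sel}>1/2$.*

For example, take $\alpha=0.05$, $r=0$, $s=c=1$, $\lambda\sim{\rm Beta}(2,2)$ and $p=0.3n=6\alpha n$. Formula (4) gives limiting worst-group errors of $39.5\%$ for ERM and vanilla mixup, $32.8\%$ for UW, and $31.1\%$ for intra-label LISA.

## 5. Related Work and Discussion

**Theory of Selective Augmentation.** The model and the population slopes of the two LISA strategies are due to Yao et al. (2022). The closest later result is by Welfert et al. (2024). For $r=0$ and infinite samples, they show that intra-label mixup, upweighting and downsampling have equal worst-group error, smaller than that of ERM. Their bound on the estimation error of mixup retains the order $p\log n/n+p/(\alpha n)$. Stromberg et al. (2024) extend the orthogonal comparison for upweighting and downsampling to noisy domain labels. Theorems 2 and 3 go beyond orthogonality and infinite samples, and Theorem 4 shows that the equality with upweighting can fail for every $\gamma>0$.

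**Mixup and Reweighting.** Teney et al. (2023) showed that selective mixup implicitly resamples the data, and found empirically that this explains much of its benefit. Section 4.4 confirms their explanation at $p_{sel}=1/2$ and identifies a further effect at other values. That vanilla mixup leaves least squares unchanged is known (Carratino et al., 2022).

**Group Robustness in High Dimension.** Reweighting can be ineffective for overparameterized models (Sagawa et al., 2020), and Lai and Muthukumar (2024) give sharp group-wise bounds for interpolators. Loureiro et al. (2021) derive proportional asymptotics for Gaussian mixtures with losses that are sums over samples. Stromberg et al. (2025) analyze class-weighted least squares for two Gaussian classes with fixed $p/n<1$ and no domain variable. Our objective couples pairs of samples, and our estimates remain uniform as the minority fraction vanishes. Lemma 2 is a version of the deterministic equivalent of Marchenko and Pastur (1967). We prove it by the standard combination of Gaussian integration by parts and the Poincaré inequality (Pastur and Shcherbina, 2011), keeping track of highly unequal weights.

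## 6. Conclusion

We determined the worst-group error of LISA in the Gaussian model for which it was first analyzed. The formulas correct the original comparison with ERM and vanilla mixup, give its exact range across signal strengths in low dimension, and extend it to dimensions far above the minority sample size.

Like the original analysis, ours is limited to the square loss, a common covariance and symmetric group proportions. For inadmissible $r$, Theorem 1 still decides the comparison, but we do not claim a single threshold. When $p$ has order $\alpha n^{3/2}$ or more, the predicted gap falls within our remainder, and the finite-sample ordering remains open.

## Appendix A. Proofs of Theorems 1–4

**Outline of the proof.** Section A.1 reduces each estimator to a linear system indexed by the four groups. Section A.2 solves a deterministic version of that system, and Section A.3 compares the resulting margins. Section A.4 shows that the random system is close to the deterministic one, which proves Theorem 1. Section A.5 bounds the gap between the methods, and Section A.6 treats sampled pairs.

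### A.1. Decomposing the loss function

Least squares with an intercept is affine equivariant, so we may assume $\Sigma=I$ and $\mathbb E[x_i]=0$. Recode the label as $Y=2y-1$ and threshold at zero. Let $D=1$ on domain $R$ and $D=-1$ on domain $G$. With $u=\Delta/2$ and $v=\Gamma/2$, group $g$ has mean and probability
$$\mu_g=Y_gu+D_gv,\qquad \pi_g=(1+\rho Y_gD_g)/4 .$$
We have $\|v\|=s$ and $u=rv+u_\perp$, where $u_\perp\perp v$ and $\|u_\perp\|=c$. We regard $Y$ and $D$ as vectors in $\mathbb R^4$. The error of $(b,b_0)$ on group $g$ is
$$\Phi\big(-Y_g(b^\top\mu_g+b_0)/\|b\|\big). \tag{6}$$

Let $e_i$ be the residual of sample $i$. Let $n_g$, $\bar x_g$ and $\bar e_g$ be the size, mean feature and mean residual of group $g$. Note that $\mathbb E\lambda^2=(1+\tau)/4$ and $\mathbb E\lambda(1-\lambda)=(1-\tau)/4$.

For vanilla mixup, the objective is $\frac{1+\tau}{2n}\sum_ie_i^2+\frac{1-\tau}2(\frac1n\sum_ie_i)^2$. The ERM solution minimizes both terms, so the two estimators coincide.

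For LISA, the symmetry of $\lambda$ lets us symmetrize the law of $(i,j)$. The pair then comes from groups $(g,g')$ with probability $\hat P_{gg'}$. This equals $p_{sel}(n_g+n_{g'})/(2n)$ if the groups share only the label, $(1-p_{sel})(n_g+n_{g'})/(2n)$ if they share only the domain, and zero otherwise. Given their groups, the two samples are independent and uniform. Put $\hat w=\hat P\mathbf 1$. Expanding the square shows that the objective is $\frac{1+\tau}2$ times
$$b^\top Sb+\bar e^\top\hat Q\bar e, \tag{7}$$
where
$$S=\sum_g\frac{\hat w_g}{n_g}\sum_{i\in g}(x_i-\bar x_g)(x_i-\bar x_g)^\top,\qquad \hat Q=\operatorname{diag}(\hat w)+\frac{1-\tau}{1+\tau}\hat P .$$
Since $|f^\top\hat Pf|\le\sum_g\hat w_gf_g^2$, we have $\tau\operatorname{diag}(\hat w)\preceq\hat Q\preceq2\operatorname{diag}(\hat w)$. ERM and UW also minimize (7), with $\hat Q=\operatorname{diag}(\hat w)$ and with $\hat w_g=n_g/n$ and $\hat w_g=1/4$, respectively.

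Let $\bar X$ have rows $\bar x_g^\top$, let $\Omega=S^{-1}$, and let $\hat\eta=\hat Q\bar e$ at the minimizer. The normal equations are
$$\hat b=\Omega\bar X^\top\hat\eta,\qquad \hat K\hat\eta+\hat b_0\mathbf 1=Y,\qquad \mathbf 1^\top\hat\eta=0,\qquad \hat K:=\hat Q^{-1}+\bar X\Omega\bar X^\top. \tag{8}$$

### A.2. The deterministic classifiers

Let $w$ and $Q$ be $\hat w$ and $\hat Q$ with $n_g/n$ replaced by $\pi_g$. Define $m$ and $\omega$ by
$$\psi(x)=\sum_g\frac{w_gx}{1+x\gamma w_g/\pi_g},\qquad \psi(m)=1,\qquad \omega=\frac1{m\psi'(m)} .$$

**ERM.** Here $\psi(x)=x/(1+\gamma x)$, so $m=\omega=1/(1-\gamma)$.

**LISA and UW.** Here $w_g=1/4$, $QD=\frac\kappa4D$ and $QY=\frac{2-\kappa}4Y$. The definition of $q$ gives $1-\gamma=\frac{(\rho-q)(1+\rho q)}{\rho(1-q^2)}$. Hence $m=(1+\rho q)/(1-\gamma)$ satisfies
$$\frac1m=\frac{\rho-q}{\rho(1-q^2)}=\frac1{1-q^2}-\delta. \tag{9}$$
The terms of $\psi(m)$ are therefore $\frac14\big(1/m+\delta(1\mp\rho)\big)^{-1}=(1\pm q)/4$, and they sum to one. Similarly, $m\psi'(m)=(1+q^2)/m$, so $\omega=\omega_{\rm LISA}$.

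**Solving the system.** Put
$$X_0=Yu^\top+Dv^\top,\qquad B=X_0X_0^\top+\gamma\operatorname{diag}(1/\pi),\qquad K=Q^{-1}+mB,\qquad \eta=K^{-1}Y .$$
The matrix $\operatorname{diag}(1/\pi)$ maps $Y$ to $4(Y-\rho D)/(1-\rho^2)$ and $D$ to $4(D-\rho Y)/(1-\rho^2)$. So $K$ preserves the span of $Y$ and $D$. Consequently $\mathbf 1^\top\eta=0$ and $\eta=\frac k4(Y+\theta D)$ for some $\theta$, where $k=Y^\top K^{-1}Y>0$.

The coefficient of $D$ in $K\eta$ must vanish, which gives
$$s^2(r+\theta)+\frac{\theta-\rho}{1-\rho^2}=0\quad\text{(ERM)},\qquad s^2(r+\theta)+\delta(\theta-\rho)+h\theta=0\quad\text{(LISA, UW)}.$$
In each case $r+\theta=\beta_A$. Since $\delta(1-2\rho\theta+\theta^2)=\gamma+\delta(\rho-\theta)^2$, we obtain
$$X_0^\top\eta=k(u_\perp+\beta_Av),\qquad \eta^\top B\eta=k^2\big(c^2+\sigma(\beta_A)\big).$$

### A.3. Method comparison

Write E and L for ERM and LISA, and set $\nu_A=\nu(\beta_A)$ and $\sigma_A=\sigma(\beta_A)$. Define
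$$t=\frac1{1+\delta},\qquad \ell=\nu_{\rm E}-\nu_{\rm L},\qquad W=\frac{\omega_{\rm L}}{\omega_{\rm E}}-1=\frac{q(\rho-q)}{1+q^2},\qquad H(\beta)=2\nu(\beta)+s^2\beta^2,$$
and let $H_A=H(\beta_A)$. Each individual admissible parameter choice satisfies (5) for some $C_0$, so the next lemma also applies to the qualitative claims.

**Lemma 1.** *Let $r$ be admissible, let $\gamma\ge0$, and assume (5). Then:*

*(a) $\nu_{\rm E}\asymp1$, $\nu_{\rm L}\ge0$, $\sigma_{\rm E}+\sigma_{\rm L}\lesssim1$ and $W\asymp\delta t^2$.*

*(b) $\ell\asymp t$, $H_{\rm E}-H_{\rm L}\asymp t$ and $2\ell+\sigma_{\rm E}-\sigma_{\rm L}=H_{\rm E}-H_{\rm L}+O(\delta t^2)$.*

*(c) $\nu_{\rm L}^2/(c^2+\sigma_{\rm L})\le\nu_{\rm E}^2/(c^2+\sigma_{\rm E})$ for all $c>0$.*

*Proof.* Put $\bar r=r+\rho\ge\rho/4$ and $\delta_1=1/(1-\rho^2)\ge\max\{1,\delta\}$. We have $|r|<1$, $h\asymp1$, $\beta_{\rm E}\asymp1$, and
$$0<\bar r-\beta_{\rm E}=\frac{\bar rs^2}{s^2+\delta_1}\lesssim t,\qquad 0<\bar r-\beta_{\rm L}=\frac{\bar rs^2+\rho h}{s^2+\delta+h}\lesssim t .$$
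These facts give the first three claims of (a), and the upper bounds and the identity in (b). By (9), $1-q^2\asymp t$ and $\rho-q\asymp t$. Also $q=\rho\delta(1-q^2)\asymp\delta t$, so $W\asymp\delta t^2$.

We turn to the lower bounds in (b). If $\beta_{\rm L}<0$ then $r<0$, so $\nu_{\rm L}\le s^2(1-r)|\beta_{\rm L}|$ in every case. Both lower bounds thus follow whenever $\beta_{\rm E}-|\beta_{\rm L}|\gtrsim t$.

Suppose first that $\kappa<1-\rho^2$, and put $h'=\kappa h\le\min\{h,1-\gamma\}$. Then $\delta+h'\le\delta_1$ and $|r|h\le\rho h'/4\le(\bar r-\rho/2)h'$. Hence
$$|\beta_{\rm L}|\le\frac{\bar r(\delta+h')-\rho h'/2}{s^2+\delta+h'}\le\beta_{\rm E}-t/C .$$

Suppose next that $\kappa\ge1-\rho^2$, and put $\chi=(\delta+h)/(s^2+\delta+h)$. Then $\chi\asymp1$ and $1-\chi\asymp t$. Since $\delta+h\le\delta_1$,
$$\beta_{\rm E}\ge\bar r\chi,\qquad r\chi\le\beta_{\rm L}=\bar r\chi-\frac{\rho h}{s^2+\delta+h}.$$
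If $\beta_{\rm L}\ge0$, this gives $\beta_{\rm E}-|\beta_{\rm L}|\gtrsim t$. If $\beta_{\rm L}<0$, we use that $\nu$ and $H$ increase with $|\beta|$ on each half-line. Since $r\ge-\rho(2+\rho)/4$,
$$\ell\ge\nu(\bar r\chi)-\nu(r\chi)=s^2\chi\,[\rho+(2-\rho)r]\ge s^2\chi\rho^3/4,$$
$$H_{\rm E}-H_{\rm L}\ge s^2\chi\big\{2(1-\chi)[\rho+(2-\rho)r]+\chi[\rho(2+\rho)+4r]\big\}\ge s^2\chi(1-\chi)\rho^3/2 .$$
This proves (b).

For (c), we may assume $\nu_{\rm L}>0$. Write
$$\frac{c^2+\sigma(\beta)}{\nu(\beta)^2}=\frac{c^2+\gamma+\delta(\bar r-\beta)^2}{\nu(\beta)^2}+\frac1{s^2(1-r\operatorname{sgn}\beta)^2}.$$
The first term is larger for LISA, because $\nu_{\rm L}<\nu_{\rm E}$ and $\beta_{\rm L}<\beta_{\rm E}<\bar r$. The second is at least as large for LISA, because $\beta_{\rm L}<0$ forces $r<0$. ∎

**Proof of Theorem 3(i) and (ii).** Put $\zeta=c^2-\nu_{\rm E}$. We consider three ranges.

*Range 1: $\zeta<-\ell$.* Here $0<c^2<\nu_{\rm L}$, and $-M_A=(1-c^2/\nu_A)\,\nu_A/\sqrt{\omega_A(c^2+\sigma_A)}$. By Lemma 1(c) and $\omega_{\rm L}\ge\omega_{\rm E}$,
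$$M_{\rm L}-M_{\rm E}\ge\Big(\frac{c^2}{\nu_{\rm L}}-\frac{c^2}{\nu_{\rm E}}\Big)\frac{\nu_{\rm E}}{\sqrt{\omega_{\rm E}(c^2+\sigma_{\rm E})}}\gtrsim c^2t .$$

*Range 2: $-\ell\le\zeta\le0$.* Here $M_{\rm L}\gtrsim\zeta+\ell$ and $-M_{\rm E}\gtrsim-\zeta$, so $M_{\rm L}-M_{\rm E}\gtrsim t$.

*Range 3: $\zeta>0$.* Both margins are positive, and
$$M_{\rm L}^2-M_{\rm E}^2=\frac{\zeta^2F(\zeta)}{\omega_{\rm L}(c^2+\sigma_{\rm L})(c^2+\sigma_{\rm E})},$$
where
$$\zeta^2F(\zeta)=(\zeta+\ell)^2(\zeta+\nu_{\rm E}+\sigma_{\rm E})-(1+W)\zeta^2(\zeta+\nu_{\rm E}+\sigma_{\rm L}). \tag{10}$$
Expanding gives $F(\zeta)=-W\zeta+F_0+F_1/\zeta+F_2/\zeta^2$. The coefficients do not depend on $c$, and by Lemma 1,
$$F_0=2\ell+\sigma_{\rm E}-\sigma_{\rm L}-W(\nu_{\rm E}+\sigma_{\rm L})=H_{\rm E}-H_{\rm L}+O(\delta t^2),$$
$$F_1=2\ell(\nu_{\rm E}+\sigma_{\rm E})+\ell^2\asymp t,\qquad F_2=\ell^2(\nu_{\rm E}+\sigma_{\rm E})\asymp t^2 .$$
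For $\gamma>0$ we have $W>0$, so $F$ decreases strictly from $+\infty$ to $-\infty$. Let $\zeta_*$ be its zero. Then (i) holds with $c_*^2=\nu_{\rm E}+\zeta_*$.

The same estimates give
$$(1+\zeta)\Big(\frac1{C\zeta}-C\delta t\Big)\le\frac{F(\zeta)}t\le C\Big(1+\frac1\zeta\Big)^2-\frac{\delta t\,\zeta}C .$$
Since $\delta t\le1$, it follows that $\zeta_*\asymp1/(\delta t)=1+1/\delta$. Finally, $1/\delta=8\alpha(1-2\alpha)n/p\asymp\alpha n/p$, which proves (ii). ∎

**Proof of Theorem 2.** Let $\gamma=0$ and $-\rho(2+\rho)/4\le r<1$. The arguments for Ranges 1 and 2 apply unchanged. In Range 3, $W=0$ and $F_0=H_{\rm E}-H_{\rm L}>0$, so $F>0$. For $r=1$ we have $0<\beta_{\rm L}<\beta_{\rm E}$ and $\nu_{\rm L}=\nu_{\rm E}=0$, so again $M_{\rm L}>M_{\rm E}$.

For the converse, $M_A=c-H_A/(2c)+O(c^{-3})$ as $c\to\infty$. It therefore suffices to find $s$ with $H_{\rm E}<H_{\rm L}$. As $s\to0$, we have $\beta_{\rm E}\to r+\rho$ and $\beta_{\rm L}\to r$, so
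$$(H_{\rm E}-H_{\rm L})/s^2\to\rho^2+2|r+\rho|-2|r| .$$
This limit is negative for all $r<-\rho(2+\rho)/4$. If $r>1$, then $0<\beta_{\rm L}<\beta_{\rm E}<r-1$ for large $s$, and $H$ is strictly decreasing on $[0,r-1]$. ∎

**Proof of Theorem 4.** Increasing $p_{sel}$ decreases $\kappa$ and increases $h$. It therefore decreases $\beta_{\rm L}=\rho\delta/(s^2+\delta+h)\in(0,\rho)$, and it leaves $\omega_{\rm L}$ unchanged. For $r=0$ and $\beta>0$, the derivative of $(c^2-s^2\beta)/\sqrt{c^2+\sigma(\beta)}$ has the sign of
$$-s^2(c^2+\delta)+\rho\delta c^2+\beta\,[\rho\delta s^2-c^2(s^2+\delta)] .$$
This affine function equals $-s^2c^2-\delta(s^2-\rho c^2)<0$ at $\beta=0$, and $-s^2[(1+\rho)c^2+\gamma]<0$ at $\beta=\rho$. So the margin is strictly decreasing in $\beta$ on $(0,\rho)$. ∎

### A.4. Finite sample analysis: Proof of Theorem 1

By Chebyshev's inequality, $|n_g-n\pi_g|\le L\sqrt{n\pi_g}$ for all $g$ with probability at least $1-4/L^2$. It suffices to prove the theorem conditionally on group assignments that satisfy these bounds, with constants that may depend on $L$. Since $\alpha n\to\infty$, for large $n$,
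$$n_g=n\pi_g\big(1+O(n_g^{-1/2})\big),\qquad \hat w_g=w_g+O(n^{-1/2}),\qquad \frac{\sqrt{n_g}}{n_g+p}\lesssim\varepsilon_n .$$
By Cochran's theorem, the means $\bar x_g\sim N(\mu_g,I/n_g)$ are independent of each other and of $S$. Moreover, $S=\sum_{i=1}^{n-4}a_iz_iz_i^\top$ with i.i.d. $z_i\sim N(0,I_p)$, where the weight $a_i=\hat w_g/n_g$ occurs $n_g-1$ times. Note that $1/n\lesssim a_i\le1/n_g$ and $\sum_ia_i\le1$.

**Lemma 2.** *Uniformly over deterministic unit vectors $f,f'$,*
$$\|f^\top(\Omega-mI)f'\|_{L^2}+\|f^\top(\Omega^2-m^2\omega I)f'\|_{L^2}\lesssim\varepsilon_n .$$

*Proof.* **Moments.** For a $p\times n'$ standard Gaussian matrix $Z$ with $n'\ge p+4$, and any $x\ge1$,
$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{\mathrm e\sqrt{n'}}{n'-p+1}\,x\Big)\le x^{-(n'-p+1)}$$
(Halko et al., 2011, Proposition 10.4). Since $a_i\gtrsim1/n$ and $n-p\gtrsim n$, every fixed moment of $\|\Omega\|$ is bounded for large $n$. The same holds for $\Omega_i=(S-a_iz_iz_i^\top)^{-1}$. The functions differentiated below are smooth outside a set of codimension at least two, and they and their gradients are square integrable. The Gaussian Poincaré inequality and integration by parts therefore apply.

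Put $U_i=z_i^\top\Omega z_i/p$ and $V_i=z_i^\top\Omega^2z_i/p$. Since $S\succeq a_iz_iz_i^\top$, we have $pa_iU_i\le1$ and $pa_iV_i\le\|\Omega\|$.

**Variances.** We claim that
$$\sum_ia_i^2\,\mathbb E\big[\|\Omega\|^jV_i\big]\lesssim\varepsilon_n^2,\qquad j\in\{2,4\}. \tag{11}$$
A group with $n_g\ge p$ contributes $O(1/n_g)$, because $V_i\le\|\Omega\|^2\|z_i\|^2/p$. For a group with $n_g<p$, the identity $\Omega z_i=\Omega_iz_i/(1+a_iz_i^\top\Omega_iz_i)$ and the Cauchy–Schwarz inequality give
$$a_i^2V_i\le\frac{\|\Omega_i\|}{p\,z_i^\top\Omega_iz_i}\le\frac1{p^2}\cdot\|\Omega_i\|\cdot\frac{z_i^\top\Omega_i^{-1}z_i}{\|z_i\|^2}\cdot\frac p{\|z_i\|^2}.$$
Given $z_i$, the third factor is a weighted sum of $\chi_1^2$ variables with total weight at most one. The fourth factor has bounded moments because $p>n_g\to\infty$. By Hölder's inequality, the group contributes $O(n_g/p^2)$. In both cases the contribution is $O(n_g/(n_g+p)^2)$, which proves (11).

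Next,
$$\nabla_{z_i}(f^\top\Omega f')=-a_i\big[(z_i^\top\Omega f')\,\Omega f+(z_i^\top\Omega f)\,\Omega f'\big].$$
By rotation invariance, $\mathbb E[\|\Omega\|^2(z_i^\top\Omega f)^2]=\mathbb E[\|\Omega\|^2V_i]$. So this gradient has mean square at most $4a_i^2\mathbb E[\|\Omega\|^2V_i]$. For $f^\top\Omega^2f'$, the product rule gives four terms and the bound $16a_i^2\mathbb E[\|\Omega\|^4V_i]$. By the Poincaré inequality and (11), both bilinear forms have standard deviation $O(\varepsilon_n)$. The same is then true of $\hat m_j=\operatorname{tr}(\Omega^j)/p$ for $j=1,2$.

**Means.** By rotation invariance, $\mathbb E\Omega^j=m_jI$ with $m_j=\mathbb E\hat m_j$. Since $\mathbb ES\preceq I$, Jensen's inequality gives $m_1\ge1$. Integration by parts in $z_i$ yields
$$\mathbb EU_i=m_1-pa_i\mathbb E[\hat m_1U_i]-a_i\mathbb EV_i,$$
$$\mathbb EV_i=m_2-pa_i\mathbb E[\hat m_1V_i+\hat m_2U_i]-2a_i\mathbb E[z_i^\top\Omega^3z_i/p].$$
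The last term in each line is $O(1/(n_g+p))=O(\varepsilon_n)$, because $a_iU_i\le\min\{1/p,\ \|\Omega\|\|z_i\|^2/(pn_g)\}$. Replacing $\hat m_j$ by $m_j$ costs $O(\varepsilon_n)$, by the bounds on $pa_iU_i$ and $pa_iV_i$. Thus
$$(1+pa_im_1)\mathbb EU_i=m_1+O(\varepsilon_n),\qquad (1+pa_im_1)\mathbb EV_i=m_2(1-pa_i\mathbb EU_i)+O(\varepsilon_n),$$
and hence
$$\mathbb EU_i=\frac{m_1}{1+pa_im_1}+O(\varepsilon_n),\qquad \mathbb EV_i=\frac{m_2}{(1+pa_im_1)^2}+O(\varepsilon_n).$$

For ERM, $pa_i=\gamma w_g/\pi_g$ exactly. For LISA and UW, this holds with relative error $O(n_g^{-1/2})$, and $pa_i\asymp p/n_g$. The substitution thus changes the fractions by $O(n_g^{-1/2}/(1+p/n_g))=O(\varepsilon_n)$. The weights in group $g$ sum to $w_g+O(n^{-1/2})-a_i$, and $a_i/(1+pa_i)\le1/(n_g+p)$.

The trace identities $\sum_ia_iU_i=1$ and $\sum_ia_iV_i=\hat m_1$ now give
$$\psi(m_1)=1+O(\varepsilon_n),\qquad m_2\psi'(m_1)=m_1+O(\varepsilon_n).$$
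Both $m$ and $m_1$ lie in $[1,C]$. On this interval $|\psi''|\le2$, and the term of a majority group shows that $\psi'\gtrsim1$. Therefore $m_1=m+O(\varepsilon_n)$ and $m_2=m/\psi'(m)+O(\varepsilon_n)=m^2\omega+O(\varepsilon_n)$. ∎

**Perturbation of the system.** Let $\Lambda$ be diagonal with entries $\Lambda_g=1/w_g+\gamma/\pi_g$. Then $\Lambda_g\gtrsim1+p/n_g$, so $n_g^{-1/2}\lesssim\varepsilon_n\Lambda_g$. For majority groups, $\Lambda_g\le8$. We claim that the entries of $T=\hat K-K$ and $T'=\bar X\Omega^2\bar X^\top-m^2\omega B$ satisfy both
$$T_{gg'},\,T'_{gg'}=O_P(\varepsilon_n\Lambda_g\Lambda_{g'})\qquad\text{and}\qquad T_{gg'},\,T'_{gg'}=o_P(\Lambda_{g'}). \tag{12}$$
There are three sources of error, and each obeys both bounds.

- By Lemma 2 and independence, replacing $\Omega$ by $mI$, or $\Omega^2$ by $m^2\omega I$, costs $O_P(\varepsilon_n\|\bar x_g\|\|\bar x_{g'}\|)$. Here $\|\bar x_g\|^2=O_P(1+p/n_g)$, and $\varepsilon_n\sqrt{1+p/n_g}\lesssim(\alpha n)^{-1/2}\to0$.
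- The difference $\bar x_g^\top\bar x_{g'}-B_{gg'}$ has standard deviation $O\big(n_g^{-1/2}+n_{g'}^{-1/2}+\sqrt{p/(n_gn_{g'})}\big)$. Its mean is zero off the diagonal and $O(\Lambda_gn_g^{-1/2})$ on it. It is therefore $O_P(n_g^{-1/2}\Lambda_{g'}+n_{g'}^{-1/2})$.
- The matrix $\hat Q^{-1}-Q^{-1}$ is $O(n^{-1/2})$ for LISA and zero for UW. For ERM it is diagonal, with entries $O(\Lambda_gn_g^{-1/2})$.

For $f\in\mathbb R^4$, let $(\eta_f,b_f)$ solve $K\eta_f+b_f\mathbf 1=f$ and $\mathbf 1^\top\eta_f=0$. Then
$$\|\Lambda\eta_f\|+|b_f|\lesssim\|f\|. \tag{13}$$
Indeed, $K\succeq I/2$ gives $\|\eta_f\|\le2\|f\|$. The off-diagonal entries of $K$ are bounded, and $K_{gg}\asymp\Lambda_g$. So a majority row bounds $b_f$, and row $g$ then bounds $\Lambda_g(\eta_f)_g$. In particular, $\|\Lambda\eta\|\lesssim1$.

By (8), $K\hat\eta+\hat b_0\mathbf 1=Y-T\hat\eta$. The second bound in (12) gives $\|T\hat\eta\|=o_P(1)\|\Lambda\hat\eta\|$, so (13) implies $\|\Lambda\hat\eta\|=O_P(1)$. For each coordinate vector $f$, the first bound in (12) then gives
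$$f^\top(\hat\eta-\eta)=\eta_f^\top K(\hat\eta-\eta)=-\eta_f^\top T\hat\eta=O_P(\varepsilon_n).$$
A majority row of $\hat b_0\mathbf 1=-T\hat\eta-K(\hat\eta-\eta)$ shows that $\hat b_0=O_P(\varepsilon_n)$.

**The classification errors.** Since $\|B\Lambda^{-1}\|\lesssim1$, we have $\hat\eta^\top B\hat\eta-\eta^\top B\eta=(\hat\eta-\eta)^\top B(\hat\eta+\eta)=O_P(\varepsilon_n)$. Using Section A.2,
$$\|\hat b\|^2=\hat\eta^\top(m^2\omega B+T')\hat\eta=m^2k^2\omega\,\big(c^2+\sigma(\beta_A)\big)+O_P(\varepsilon_n).$$
For a deterministic bounded vector $\mu$, Lemma 2 gives $\mu^\top\Omega\bar x_g=m\mu^\top\mu_g+O_P(\varepsilon_n\Lambda_g)$. Hence
$$\mu^\top\hat b=mk\,\mu^\top(u_\perp+\beta_Av)+O_P(\varepsilon_n).$$
By the Cauchy–Schwarz inequality, $k=Y^\top K^{-1}Y\ge1/K_{gg}\gtrsim1$ for a majority group $g$. Since also $c\gtrsim1$, we may divide to obtain
$$\frac{\mu^\top\hat b+\hat b_0}{\|\hat b\|}=\frac{\mu^\top(u_\perp+\beta_Av)}{\sqrt{\omega_A(c^2+\sigma(\beta_A))}}+O_P(\varepsilon_n).$$

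Finally, $Y_g\mu_g^\top(u_\perp+\beta v)=c^2+s^2\beta(r+Y_gD_g)$, whose minimum over $g$ is $c^2-\nu(\beta)$. With (6), this proves the first claim of Theorem 1. Taking $\mu=\Gamma^*/2\pm u$ proves the second. ∎

### A.5. A lower bound for the gap: Proof of Theorem 3(iii)

Under Assumption 1, $c\asymp1$. In Ranges 1 and 2 of Section A.3, we already showed that $M_{\rm L}-M_{\rm E}\gtrsim t$. In Range 3, every nonconstant term of $F$ is decreasing and $F(\zeta_*)=0$. Therefore
$$\zeta^2|F(\zeta)|\ge(F_1\zeta+F_2)\,|1-\zeta/\zeta_*|\gtrsim t(\zeta+t),$$
where the last step uses $\zeta\lesssim1$ and $|\zeta-\zeta_*|\ge1/C_0$. Since $M_{\rm L}+M_{\rm E}\lesssim\zeta+t$, we get $|M_{\rm L}-M_{\rm E}|\gtrsim t$.

Conversely, $\ell$, $W$ and $|\sigma_{\rm E}-\sigma_{\rm L}|$ are all $O(t)$ by Lemma 1, so $|M_{\rm L}-M_{\rm E}|\lesssim t$. The margins are bounded, and hence
$$|\Phi(-M_{\rm E})-\Phi(-M_{\rm L})|\asymp t\asymp\frac{\alpha n}{\alpha n+p}.$$
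Moreover,
$$\frac{\varepsilon_n}t\asymp\frac1{\sqrt{\alpha n}}+\frac{\alpha n+p}{\alpha n^{3/2}}\to0 .$$
The claim follows from Theorem 1 and Theorem 3(i). ∎

### A.6. Finitely many interpolated pairs

Suppose that LISA or vanilla mixup is fitted to $N$ independent draws of $(i,j,\lambda)$, where $(p+\log n)\log p=o(N)$. We show that Theorem 1 holds with the additional remainder $O_P\big(\sqrt{(p+\log n)/N}\big)$.

Let $z=(1,\lambda x_i+(1-\lambda)x_j)$, and condition on the training data. With probability tending to one, every possible value of $z$ satisfies $\|z\|^2\le J:=C(p+\log n)$. The expansion in Section A.1, with the ERM weights in the case of vanilla mixup, gives
$$\mathbb E\big[((b_0,b)^\top z)^2\big]\gtrsim b^\top Sb+(b_0+b^\top\bar x_g)^2$$
for a majority group $g$. With probability tending to one, $\|\Omega\|$ and $\|\bar x_g\|$ are bounded by a constant. On this event, the smallest eigenvalue $\lambda_0$ of $\mathbb E[zz^\top]$ satisfies $\lambda_0\gtrsim1$.

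By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), the empirical second moment matrix has smallest eigenvalue at least $\lambda_0/2$, except with probability $(p+1)\exp(-N\lambda_0/(8J))\to0$. At $(\hat b_0,\hat b)$, the gradient of the sampled objective has mean zero. Its mean square is at most $4J/N$, because the minimum of the exact objective is at most one. The two minimizers therefore differ by $O_P(\sqrt{J/N})$. Since $\|\hat b\|$ is bounded away from zero with probability tending to one, (6) gives the claim. ∎
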